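# A Short Proof of the Moment Comparison Theorem for Stochastic Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling theory of heavy-ball SGD on sparse least squares is built on the moment comparison theorem of Everett and Paquette. Under two margin conditions, it keeps the risk within $O(1-\beta)$ of the second moment of a stochastic heavy ball, at all times and for every stiffness. The original proof treats bounded and large stiffness separately, and in the second case it analyzes eigenvalues and eigenvectors by perturbation. We give one argument for every stiffness, with no spectral decomposition. The moment equation bounds all derivatives of its solution, and repeated integration by parts then reduces the discretization error to a geometric series of boundary terms. The resulting estimate covers the whole moment matrix and is explicit in both margins.

## 1 Introduction

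Heavy-ball momentum (Polyak, 1964) is commonly modelled by a damped spring. The model is easy to justify when the spring moves little during one step. However, momentum SGD can be stable while it turns through an angle of order one per step, and then the usual local error estimates give no small bound.

Everett and Paquette (2026), cited below as [EP], show that a suitably matched spring remains accurate in this regime. Their main result, the *moment comparison theorem* [EP, Theorem 1, stated formally as Theorem D.6], has an error uniform in time and in the stiffness. They first reduce it to the comparison of a Riemann sum with an integral. For bounded stiffness they make this comparison by total variation. For large stiffness they diagonalize the free flow, locate the modes of the noisy flow in Gershgorin discs, control the eigenvectors, and sum over pairs of modes. A further argument handles the slow energy and the oscillation.

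We keep the reduction and replace the analysis that follows it. Our contributions are:

- We prove both parts of the theorem from one quadrature bound (Lemma D.1). Its input is a bound on derivatives, which we obtain by differentiating the moment equation (Lemma B.1).
- The same proof bounds the whole moment matrix at every stiffness, with explicit dependence on the Nyquist margin (Theorem A.1). It lowers the constant of [EP] from $O(\delta^{-4})$ to $O(\delta^{-3})$ (Corollary A.2).

No result of [EP] is assumed.

## 2 Related Work

**Renewal equations for momentum.** Volterra equations for the risk of stochastic momentum appear in Paquette and Paquette (2021) and Lee et al. (2022), and Wang et al. (2026) study stability through a renewal equation. The closest work is [EP], which contains the only earlier proof of the theorem that we know. The matched parameters, the exact embedding of the chain, the use of the energy and the renewal equation for the error all come from that paper. We reprove what we need of them.

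**Euler–Maclaurin summation.** Our quadrature bound is the classical Euler–Maclaurin formula (Hardy, 1949, Chapter XIII), in a case where its series converges. Such convergence is well known; see Sugihara (2000) for the infinite form of the formula and Buchheit and Keßler (2021) for band-limited functions on lattices. The function $y/(e^y-1)$ of [EP, Lemma D.4] generates the Bernoulli numbers, so that lemma is the same formula for a single exponential. Our observation is that the formula applies to the whole integrand, so the exponentials never have to be found.

**Impulse methods.** The embedded chain alternates an exact linear flow with kicks, as impulse integrators do. Step-size resonances of these integrators are discussed by García-Archilla et al. (1999). Reading a splitting error as a quadrature error is standard (McLachlan, 1995), and removing it by endpoint terms is the idea behind symplectic correctors (Wisdom et al., 1996).

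## 3 SGD with Momentum and the Matched Heavy Ball

The definitions in this section are those of [EP]. We write $h$ for their $\bar\varepsilon$ and $\omega$ for their $\bar\omega$.

**The moment recursion.** Let $\beta\in[\frac12,1)$, $\varepsilon:=1-\beta$, $\lambda\in(0,2(1+\beta))$ and $H_n,\varphi\ge0$. From a $2\times2$ matrix $\Sigma_0\succeq0$, the *chain* evolves by

$$
\Sigma_{k+1}=F\Sigma_kF^\top+2\lambda\varepsilon(H_nR_k+\varphi)\,bb^\top,\qquad
F=\begin{pmatrix}1-\lambda&-\beta\\ \lambda&\beta\end{pmatrix},\quad b=\begin{pmatrix}-1\\1\end{pmatrix},
\tag{1}
$$

where $R_k:=(\Sigma_k)_{11}$. For sparse least squares, $R_k$ is exactly the risk (Appendix E).

**Matched parameters.** The time step, the feedback and the temperature are

$$
h:=-\log\beta,\qquad \tilde H:=\frac{H_n}{1-H_c},\qquad \tilde\varphi:=\frac{\varphi}{1-H_c},\qquad\text{where } H_c:=\frac{\lambda}{2(1+\beta)}.
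$$

Define $\vartheta\in[0,\frac\pi2]\cup i(0,\infty)$ and the *stiffness* $\omega^2$ by

$$
2\sqrt\beta\cos\vartheta=|1+\beta-\lambda|,\qquad \omega^2:=\tfrac14+\vartheta^2/h^2 .
\tag{2}
$$

The stiffness is positive because $|1+\beta-\lambda|<1+\beta=2\sqrt\beta\cosh(h/2)$, and we take $\omega>0$. The matched angle is $\theta^*:=\operatorname{Re}\vartheta$, which is zero in the overdamped case, and the *Nyquist margin* is $\Delta:=\frac\pi2-\theta^*$. The definitions give

$$
\varepsilon\le h\le\log2,\qquad \theta^*\le\omega h\le\theta^*+h/2 .
\tag{3}
$$

**Matched coordinates.** Let $\sigma=1$ if $\lambda\le1+\beta$ and $\sigma=-1$ otherwise. Let $P$ be the invertible matrix with first row $(1,0)$ such that

$$
F=\sigma Pe^{hM_2}P^{-1},\qquad M_2:=\begin{pmatrix}0&-\omega^2\\1&-1\end{pmatrix}.
$$

Lemma C.1 shows that there is exactly one. Put $\hat\Sigma_k:=P^{-1}\Sigma_kP^{-\top}$.

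**The continuum system.** Let $\hat\Sigma(t)=\left(\begin{smallmatrix}\hat R&\hat C\\ \hat C&\hat V\end{smallmatrix}\right)$ start from $\hat\Sigma_0$ and solve

$$
\hat R'=-2\omega^2\hat C,\qquad \hat C'=\hat R-\hat C-\omega^2\hat V,\qquad
\hat V'=2\hat C-2\hat V+\tfrac{2}{\omega^2}(\tilde H\hat R+\tilde\varphi).
\tag{4}
$$

These are the second moments of the stochastic heavy ball (Appendix E). The size of the start is $N_0:=\hat R(0)+\omega^2\hat V(0)+|\hat C(0)|$.

## 4 Main Results

This section describes the estimate and the idea of its proof. The formal statements are in Appendix A and the complete proof is in Appendices B–D.

### 4.1 One bound for every stiffness

**Theorem 1** (informal; Theorem A.1). *If $\tilde H<1$, then, with an absolute implied constant,*

$$
\sup_{k\ge0}|R_k-\hat R(kh)|\lesssim\min\Bigl(1,\frac h\Delta\Bigr)\frac{N_0+\tilde\varphi}{(1-\tilde H)^2}.
$$

*The other second moments, measured in units of energy, obey the same bound.*

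With the margins $1-\tilde H\ge\delta$ and $\Delta\ge\delta$, the right side is $O(h)$.

### 4.2 Derivatives in place of modes

The continuum system accumulates noise through an integral $\int_0^TW(t)f(T-t)\,dt$. Here $W$ is the response to one kick and $f=\tilde H\hat R+\tilde\varphi$ is the noise level. The chain accumulates noise through a Riemann sum of step $h$. Integrating by parts once bounds the quadrature error by a multiple of $(1+\omega)h$, which need not be small.

The remedy is to keep integrating by parts. Both $W$ and $f$ come from linear equations whose generators have norm at most $2\omega+4$. Each derivative of their product therefore costs a factor $4\omega+O(1)$, while each integration gains a factor $h/2\pi$. The remainder vanishes in the limit when $4\omega h+O(h)<2\pi$, and this is the Nyquist condition. Only boundary terms are left, and they form a geometric series with sum $O(h/\Delta)$.

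The table lists what this replaces.

| Task | In [EP] | Here |
|---|---|---|
| Bounded stiffness | Total variation of the kernel and an auxiliary planar system | Lemma D.1 |
| Large stiffness | Roots of the cubic, eigenfunctionals, two Gershgorin arguments, eigenvector bounds, quadrature of mode pairs | The same application of Lemma D.1 |
| Slow energy and oscillation | Both cases again, and a lower bound on a trigonometric sum | Entries of the matrix bound |

## 5 Discussion and Limitations

The factor $\min(1,h/\Delta)$ agrees with the experiment reported in [EP, Remark D.10], where the error saturates once the Nyquist margin is of order $h$. We prove only the upper bound, and we have not optimized its absolute constant. The proof uses that the moment equations are linear with constant coefficients, so it says nothing about the logistic model of [EP].

## 6 Conclusions and Future Work

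Uniformity in the stiffness needs only a bound on the norm of the generator. One of our two factors $(1-\tilde H)^{-1}$ bounds the size of the solution, and the other comes from the feedback on the error. The numerical evidence of [EP, Remark D.8] suggests that the second can be removed. We leave this open.

**AI use statement.** This paper was written by a language model. Its proofs have not been machine-checked.

---

# Appendix

## A The results at a glance

We work in the setting of Section 3. The norm $\|\cdot\|$ is the operator norm, $e_1,e_2$ is the standard basis of $\mathbb R^2$, and $C$ denotes absolute constants. With $J:=\operatorname{diag}(1,\omega)$, the two moment matrices in *energy coordinates* are

$$
U_k:=J\hat\Sigma_kJ,\qquad U(t):=J\hat\Sigma(t)J=\begin{pmatrix}\hat R&\omega\hat C\\ \omega\hat C&\omega^2\hat V\end{pmatrix}.
$$

Put $\mu:=\min(1,h/\Delta)$, with $\mu=1$ when $\Delta=0$.

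**Theorem A.1** (Comparison of the moment matrices). *If $\tilde H<1$, then*

$$
\sup_{k\ge0}\|U_k-U(kh)\|\le C\mu\,\frac{N_0+\tilde\varphi}{(1-\tilde H)^2}.
$$

The next statement is [EP, Theorem D.6]. That theorem asserts it for some threshold $\omega_0(\delta)$; here every threshold is allowed.

**Corollary A.2** (Moment comparison theorem). *Fix $\delta\in(0,\frac14]$ and $\omega_0>0$. Assume that $\tilde H\le1-\delta$, and that $\theta^*\le\frac\pi2-\delta$ if $\omega\ge\omega_0$. Then, with $C_\delta:=C\delta^{-2}\max(\delta^{-1},1+\omega_0)$:*

*(i) $\ \sup_{k\ge0}|R_k-\hat R(kh)|\le C_\delta\,h\,(N_0+\tilde\varphi)$.*

*(ii) If $\omega\ge1$, this bound also holds for the difference between the values at $\hat\Sigma_k$ and at $\hat\Sigma(kh)$ of the slow energy and of the oscillation,*

$$
S:=\hat R+\omega^2\hat V-\hat C,\qquad Z:=\hat R-\frac{z\omega^2}{z+2}\hat V+z\hat C,\qquad z:=-1+i\sqrt{4\omega^2-1}.
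$$

Appendix B writes $U(t)$ as an integral, Appendix C writes $U_k$ as a sum, and Appendix D compares the two.

## B The continuum system in energy coordinates

This section supplies the derivative bounds. In energy coordinates, (4) reads

$$
U'=MU+UM^\top+fE,\qquad M:=\begin{pmatrix}0&-\omega\\ \omega&-1\end{pmatrix},\quad E:=2e_2e_2^\top,\quad f:=\tilde HU_{11}+\tilde\varphi .
\tag{5}
$$

Note that $M=JM_2J^{-1}$, $M+M^\top=-E$ and $\|M\|\le\omega+1$. Let $W(t):=e^{tM}Ee^{tM^\top}\succeq0$. Variation of constants gives

$$
U(T)=e^{TM}U_0e^{TM^\top}+\int_0^TW(t)f(T-t)\,dt .
\tag{6}
$$

We will use the following consequence of the semidefinite order, for sums and for integrals:

$$
\Bigl\|\sum_nc_nA_n\Bigr\|\le\sup_n|c_n|\cdot\Bigl\|\sum_nA_n\Bigr\|\qquad(A_n\succeq0,\ c_n\in\mathbb R).
\tag{7}
$$

**Lemma B.1** (Mass and derivatives).

*(a) $\|e^{tM}\|\le1$ for $t\ge0$, $e^{tM}\to0$ as $t\to\infty$, and $\int_0^\infty W=I$.*

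*(b) Let $\tilde H<1$ and $K:=(N_0+\tilde\varphi)/(1-\tilde H)$. For all $t\ge0$ and $j\ge0$,*

$$
\|W^{(j)}(t)\|\le2(2\omega+2)^j,\qquad |f^{(j)}(t)|\le K(2\omega+4)^j .
$$

*Proof.* (a) The derivative of $e^{tM}e^{tM^\top}$ is $-W(t)$, so $e^{TM}e^{TM^\top}+\int_0^TW=I$. This gives the norm bound. Since $M$ has negative trace and positive determinant, $e^{TM}\to0$, and the integral tends to $I$.

(b) Let $m$ be the maximum of $\|U\|$ on a bounded interval $[0,T]$. We have $\|U_0\|\le\operatorname{tr}U_0\le N_0$, so (6), (7) and (a) give $m\le N_0+\tilde Hm+\tilde\varphi$. Hence $\|U\|\le K$ and $|f|\le\tilde HK+\tilde\varphi\le K$.

For $j\ge1$ we have $|f^{(j)}|\le\|U^{(j)}\|$. Differentiating (5) gives, for $j\ge0$,

$$
\|U^{(j+1)}\|\le(2\omega+2)\|U^{(j)}\|+2|f^{(j)}| .
$$

By induction, $\|U^{(j)}\|$ and $|f^{(j)}|$ are both at most $K(2\omega+4)^j$. The bound on $W^{(j)}$ follows in the same way from $\|W\|\le2$ and $W'=MW+WM^\top$. ∎

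## C The exact embedding

This section shows that the chain follows the free flow of (5) and receives one kick per step. Apart from the bound $a\le5h$, the content is that of [EP, Lemmas D.2 and D.3]. Write $G:=e^{hM}$.

**Lemma C.1** (Embedding).

*(a) The matrix $P$ exists and is unique, and $(U_k)_{11}=R_k$.*

*(b) There is $a\in(0,5h]$ such that*

$$
U_{k+1}=GU_kG^\top+a\,(\tilde HR_k+\tilde\varphi)\,W(h).
\tag{8}
$$

*(c) The matrix $\Gamma:=a\sum_{n\ge1}W(nh)$ has $\Gamma_{11}=1$.*

*Proof.* We match the free maps by passing to companion form, as is usual in linear systems theory (Kailath, 1980). The mass in (c) is read off a stationary covariance.

Since $(M+\frac12I)^2=-(\vartheta/h)^2I$,

$$
G=\sqrt\beta\,\Bigl(\cos\vartheta\;I+h\,\frac{\sin\vartheta}{\vartheta}\,\bigl(M+\tfrac12I\bigr)\Bigr).
$$

The ratio $\sin\vartheta/\vartheta$, read as $1$ at $0$, is at least $2/\pi$ for $\vartheta\in[0,\frac\pi2]$ and at least $1$ for imaginary $\vartheta$. With (2) and $\beta\ge\frac12$ we obtain

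$$
\operatorname{tr}G=|1+\beta-\lambda|=\operatorname{tr}(\sigma F),\qquad \det G=\beta=\det(\sigma F),\qquad G_{12}^2\ge\frac{2\omega^2h^2}{\pi^2}\ge\frac{\omega^2h^2}5 .
\tag{9}
$$

(a) In terms of $Q:=JP^{-1}$, we seek an invertible $Q$ with first row $e_1^\top$ and $GQ=\sigma QF$. For a $2\times2$ matrix $A$, let $O_A$ have rows $e_1^\top$ and $e_1^\top A$. Then $\det O_A=A_{12}$, and by Cayley–Hamilton

$$
O_AA=\begin{pmatrix}0&1\\-\det A&\operatorname{tr}A\end{pmatrix}O_A .
$$

By (9), $Q:=O_G^{-1}O_{\sigma F}$ is a solution. It is the only one, because every solution satisfies $O_GQ=O_{\sigma F}$. Finally $U_k=Q\Sigma_kQ^\top$, so $(U_k)_{11}=R_k$.

(b) Put $q:=\lambda\varepsilon(1-H_c)$, so that the noise term of (1) is $2q(\tilde HR_k+\tilde\varphi)bb^\top$. Since $b=Fe_2/\beta$ and $Qe_2$ is a multiple of $e_2$, the vector $Qb$ is a multiple of $Ge_2$. Its first entry is $-1$, so $Qb=-Ge_2/G_{12}$ and

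$$
2q\,Qbb^\top Q^\top=aW(h),\qquad a:=q/G_{12}^2>0 .
$$

This proves (8). To bound $a$, note that $\lambda(1-H_c)=H_c\,(2(1+\beta)-\lambda)$. Therefore

$$
\lambda(1-H_c)\le\min\bigl(\lambda,\,2(1+\beta)-\lambda\bigr)=1+\beta-\operatorname{tr}G=\det(I-G)\le\omega^2h^2 .
$$

The last step holds because $I-G=-M\int_0^he^{tM}dt$, where $\det M=\omega^2$ and the integral has norm at most $h$. By (9), $a\le5\varepsilon\le5h$.

(c) Let $u:=\lambda/(1+\beta)$ and

$$
\Pi:=\begin{pmatrix}1&-u\\-u&2u\end{pmatrix}=e_1e_1^\top+u(e_1b^\top+be_1^\top)+2u\,bb^\top .
$$

Write $F=e_1e_1^\top+bv^\top$ with $v:=(\lambda,\beta)^\top$. Then $e_1^\top\Pi v=u$ and $v^\top\Pi v=u(\lambda\varepsilon+2\beta^2)=2u-2q$. Expanding $F\Pi F^\top$ gives $\Pi=F\Pi F^\top+2q\,bb^\top$. So $Q\Pi Q^\top$ is a fixed point of $A\mapsto GAG^\top+aW(h)$. Iterating this map, with $G^n\to0$, gives $Q\Pi Q^\top=\Gamma$. Hence $\Gamma_{11}=\Pi_{11}=1$. ∎

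## D The moment comparison theorem

We first prove the quadrature bound, which is the convergent case of Euler–Maclaurin summation. It does not depend on the length of the interval.

**Lemma D.1** (Quadrature). *Let $g$ be a smooth matrix-valued function on $[0,kh]$ with $\|g^{(j)}\|\le L\nu^j$ for all $j\ge0$. If $\nu h<2\pi$, then*

$$
\Bigl\|h\sum_{n=1}^kg(nh)-\int_0^{kh}g\Bigr\|\le\frac{8Lh}{2\pi-\nu h}.
$$

*Proof.* By rescaling time we may take $h=1$. Let $s_1(t):=t-\lfloor t\rfloor-\frac12$, and define its periodic antiderivatives by integrating its Fourier series:

$$
s_j(t):=-\sum_{m\ne0}\frac{e^{2\pi imt}}{(2\pi im)^j}\qquad(j\ge2).
$$

Since $\frac12<\frac4{2\pi}$ and $\sum_{m\ne0}m^{-2}<4$, we have $|s_j|\le4(2\pi)^{-j}$ for every $j\ge1$. Integrate by parts on each unit interval, and then $r$ more times on $[0,k]$:

$$
\begin{aligned}
\sum_{n=1}^kg(n)-\int_0^kg&=\tfrac12[g]_0^k+\int_0^ks_1g'\\
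&=\tfrac12[g]_0^k+\sum_{j=1}^r(-1)^{j-1}s_{j+1}(0)\,[g^{(j)}]_0^k+(-1)^r\int_0^ks_{r+1}\,g^{(r+1)} .
\end{aligned}
$$

The last integral has norm at most $4kL(\nu/2\pi)^{r+1}$, which tends to $0$ as $r\to\infty$. The boundary terms have total norm at most

$$
\sum_{j\ge0}4(2\pi)^{-j-1}\cdot2L\nu^j=\frac{8L}{2\pi-\nu}.\qquad∎
$$

**Proof of Theorem A.1.** We apply Lemma D.1 to $W$, then to the integrand of (6), and then account for the feedback.

*Step 1: the size of the kicks.* By (3), $(2\omega+2)h\le\pi+3\log2<2\pi-1$. Apply Lemma D.1 to $g=W$ and let $k\to\infty$. By Lemma B.1,

$$
\Bigl\|\frac ha\,\Gamma-I\Bigr\|\le16h .
$$

Since $\Gamma_{11}=1$ and $a\le5h$, it follows that

$$
|1-h/a|\le16h,\qquad \|\Gamma\|\le5(1+16h)\le61 .
\tag{10}
$$

*Step 2: the quadrature defect.* Fix $k$, let $g(t):=W(t)f(kh-t)$, and put

$$
\rho_k:=a\sum_{n=1}^kg(nh)-\int_0^{kh}g .
$$

We claim that $\|\rho_k\|\le CK\mu$. By (7), the first term has norm at most $61K$ and the second at most $K$. This proves the claim if $\Delta<4h$, because then $\mu\ge\frac14$.

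Suppose that $\Delta\ge4h$. Lemma B.1 and the Leibniz rule give $\|g^{(j)}\|\le2K(4\omega+6)^j$, and by (3)

$$
(4\omega+6)h\le4\theta^*+8h=2\pi-4\Delta+8h\le2\pi-2\Delta .
$$

Lemma D.1 and (10) now give

$$
\|\rho_k\|\le\Bigl\|h\sum_{n=1}^kg(nh)-\int_0^{kh}g\Bigr\|+\Bigl|1-\frac ha\Bigr|\,\Bigl\|a\sum_{n=1}^kg(nh)\Bigr\|\le\frac{8Kh}{\Delta}+16h\cdot61K .
$$

Here $\mu=h/\Delta\ge2h/\pi$, so the claim follows.

*Step 3: the feedback.* Let $D_k:=U_k-U(kh)$ and $\rho:=\sup_k\|\rho_k\|$. Unroll (8) and subtract (6) at $T=kh$. The terms in $U_0$ cancel, leaving

$$
D_k=\tilde H\,a\sum_{n=1}^k(D_{k-n})_{11}\,W(nh)+\rho_k .
\tag{11}
$$

In the $(1,1)$ entry of (11), the weights $aW(nh)_{11}$ are nonnegative and have sum at most $\Gamma_{11}=1$. Induction on $k$ gives $|(D_k)_{11}|\le\rho/(1-\tilde H)$. Substituting this into (11) and using (7),

$$
\|D_k\|\le\frac{(\|\Gamma\|+1)\,\rho}{1-\tilde H}\le\frac{CK\mu}{1-\tilde H}.
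$$

This is the theorem, since $K=(N_0+\tilde\varphi)/(1-\tilde H)$. ∎

**Proof of Corollary A.2.** If $\omega\ge\omega_0$, then $\Delta\ge\delta$ and $\mu\le h/\delta$. If $\omega<\omega_0$, then (3) gives

$$
\mu\le\tfrac\pi2\mu=\mu\theta^*+\mu\Delta\le(\omega_0+1)h .
$$

In both cases Theorem A.1 gives $\|D_k\|\le C_\delta h(N_0+\tilde\varphi)$. Part (i) is the $(1,1)$ entry of this bound.

For (ii), the two functionals are linear in $U$:

$$
S=U_{11}+U_{22}-\frac{U_{12}}{\omega},\qquad Z=U_{11}-\frac z{z+2}\,U_{22}+\frac z\omega\,U_{12}.
$$

For $\omega\ge1$ we have $|z|=|z+2|=2\omega$. The values of both functionals at $D_k$ are therefore at most $4\|D_k\|$ in modulus, and the factor $4$ is absorbed into $C$. ∎

## E The two moment equations

Corollary A.2 concerns the deterministic systems (1) and (4). For completeness we recall from [EP] why they describe the algorithm and the SDE.

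**Sparse least squares.** A sample is $x=s\tilde x$ with label $y=\langle x,w_\star\rangle+\zeta$. Here $s\sim\operatorname{Bernoulli}(p)$, $\tilde x\sim\mathcal N(0,I_d)$ and $\zeta$ are independent, and $\zeta$ is centred with variance $\varsigma^2$. Let $g_k$ be the average of $x(\langle x,w_k\rangle-y)$ over $B$ fresh samples. The algorithm is

$$
m_{k+1}=\beta m_k+\varepsilon g_k,\qquad w_{k+1}=w_k-\eta m_{k+1}.
$$

Put $r_k:=w_k-w_\star$ and $R_k:=\mathbb E|r_k|^2$. The noise $\xi_k:=g_k-pr_k$ is centred given the past, and the identity $\mathbb E\,|\tilde x|^2\langle\tilde x,r\rangle^2=(d+2)|r|^2$ gives

$$
\mathbb E|\xi_k|^2=\frac pB\bigl((d+2-p)R_k+d\varsigma^2\bigr).
$$

With $\lambda:=\eta\varepsilon p$, one step multiplies the pair $(r_k,\eta m_k)$ by $F$ and adds $\eta\varepsilon\,b\otimes\xi_k$. The expected Gram matrix of the pair therefore satisfies (1), with $H_n=\eta(d+2-p)/(2B)$ and $\varphi=\eta\varsigma^2d/(2B)$.

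**The stochastic heavy ball.** For a standard Brownian motion $\mathsf B$ in $\mathbb R^n$, consider

$$
dX=-\omega^2Y\,dt,\qquad dY=(X-Y)\,dt+\sqrt{\frac{2(\tilde H|X|^2+\tilde\varphi)}{n\omega^2}}\;d\mathsf B .
$$

Take a start independent of $\mathsf B$, with finite fourth moments and expected Gram matrix $\hat\Sigma_0$. An SDE with globally Lipschitz coefficients and such a start has a unique strong solution, whose fourth moments are bounded on bounded time intervals (Karatzas and Shreve, 1991, Theorem 5.2.9 and Problem 5.3.15). The stochastic integrals in Itô's formula for $|X|^2$, $\langle X,Y\rangle$ and $|Y|^2$ thus have mean zero, and taking expectations gives (4).

In particular $\hat R(t)=\mathbb E|X(t)|^2$. By (2), the condition $|\lambda-(1+\beta)|\ge2\sqrt\beta\sin\delta$ is equivalent to $\Delta\ge\delta$. So Corollary A.2(i) also gives the theorem in the form [EP, Theorem 1].
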